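# NOTE ON A PROOF OF THE WALD–REDNER CONSISTENCY THEOREM WITHOUT THE LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

Redner's theorem on the strong consistency of maximum likelihood, for i.i.d. observations under Wald's conditions without identifiability, is proved from monotone convergence and compactness. One short lemma handles finite parameter points, the point at infinity, and finite mixtures over a compact parameter set.

*AMS subject classification.* 62F12, 62F10.
*Key words and phrases.* Strong consistency, likelihood ratio, nonidentifiability, finite mixtures.

**1. Introduction.** Wald [10] proved the strong consistency of the maximum likelihood estimate in identifiable families, and Redner [6] removed identifiability by passing to a quotient space. The shortest versions of the argument known to me are those of van der Vaart [8, Theorem 5.14] and Chen [2, Section 2.1]; see also Chafaï and Concordet [1]. They start from the Kullback–Leibler inequality, extend it to suprema over small neighborhoods, and apply the law of large numbers on each member of a finite cover, to summands whose mean may be $-\infty$.

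The proof in this note uses no law of large numbers, no zero–one law and no form of Jensen's inequality. It shows directly that the likelihood ratios near a wrong parameter are bounded by the terms of a convergent series. The only limit theorem needed is monotone convergence. Zero densities and distant parameters require no separate argument, and nothing has to be proved about the set of true parameters.

The local suprema and the finite cover are Wald's. Regarding infinity as a parameter with density zero follows Kiefer and Wolfowitz [5]. The convergence of the series is a known fact, usually deduced from the strong law (see Vervaat [9]). Our proof of it adapts the recursion of Garsia [4], as used by Fitzsimmons [3], with a sum of products in place of an extreme partial sum. The main saving is thus the removal of the one deep ingredient of the earlier proofs. A reader who takes the strong law for granted may omit the second half of the proof of the Lemma, and is left with a shortened form of Wald's argument.

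Let $f(\cdot,\theta)$, $\theta\in\Omega$, be the densities of probability measures $\mu_\theta$ with respect to a $\sigma$-finite measure $\mu$. The observations $X_1,X_2,\dots$ are independent with common density $p$, and $p=f(\cdot,\theta_0)$ until Section 3. We write $Ew$ for $\int wp\,d\mu$. The terms "null set" and "a.s." refer to the law of the observations. Let $\delta$ be a metric on $\Omega$, with closed balls $N_r(\theta)$, and put

$$f(x,\theta,r)=\sup_{\phi\in N_r(\theta)}f(x,\phi),\qquad h(x,s)=\sup_{\phi\notin N_s(\theta_0)}f(x,\phi),$$

an empty supremum being zero. The hypotheses are those of [6], with the same numbering.

ASSUMPTION 1. Closed bounded sets in $\Omega$ are compact.

ASSUMPTION 2. (a) For each $\theta$ and all small $r$, the function $f(\cdot,\theta,r)$ is measurable and $E\log^+f(\cdot,\theta,r)<\infty$. (b) For all large $s$, $E\log^+h(\cdot,s)<\infty$.

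ASSUMPTION 3. For $x$ outside a null set, $f(x,\theta)\to0$ as $\delta(\theta_0,\theta)\to\infty$.

ASSUMPTION 4. $E|\log f(\cdot,\theta_0)|<\infty$.

ASSUMPTION 5. For each $\theta$ there is a null set of $x$ outside which $f(x,\cdot)$ is continuous at $\theta$.

By Assumption 1, $\Omega$ is separable, so any cover of a subset by open sets has a countable subcover. In particular $h(\cdot,s)$ is measurable: the open set $\Omega\setminus N_s(\theta_0)$ is a countable union of closed balls small enough for Assumption 2(a).

Set

$$C=\{\theta:\mu_\theta=\mu_{\theta_0}\},\qquad L_N(\theta)=\prod_{i=1}^N\frac{f(X_i,\theta)}{p(X_i)},$$

and let $\hat\Omega$ be the quotient of $\Omega$ in which $C$ is collapsed to a point $\hat\theta_0$. The following are Theorems 3 and 4 of [6], except that in the first the exceptional set is now the same for all $S$.

THEOREM 1. (Redner). *Under Assumptions 1–5, outside a set of probability zero,*

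$$\lim_{N\to\infty}\ \sup_{\theta\in S}L_N(\theta)=0$$

*for every closed set $S\subset\Omega$ disjoint from $C$.*

THEOREM 2. (Redner). *Under Assumptions 1–5, any estimates $\bar\theta_N$ satisfying $L_N(\bar\theta_N)\ge c>0$ for all $N$ converge a.s. to $\hat\theta_0$ in $\hat\Omega$.*

A maximum likelihood estimate, when it exists, qualifies with $c=1$. Wald's two theorems are the case $C=\{\theta_0\}$.

**2. A direct proof of Redner's theorems.** All of the probability is contained in the following statement, which involves no parameter space.

LEMMA. *Let $q\ge0$ be measurable with $\int q\,d\mu\le1$, and suppose that $q$ is not $\mu$-a.e. equal to $p$. Let $q_k$, defined for all large integers $k$, be nonnegative measurable functions that decrease a.s. to $q$ and satisfy $E\log^+(q_k/p)<\infty$. Then for some $k$,*

$$\prod_{i=1}^N\frac{q_k(X_i)}{p(X_i)}\to0\quad\text{a.s.}$$

PROOF. Put $u=q/p$ and $y_k=q_k/p+1/k$, so that $Eu\le1$ and $\log y_k$ is integrable. We cannot have $u=1$ a.s., for then $q$ would agree with $p$ on $\{p>0\}$ and have no mass left elsewhere. The integrable functions $u-1-\log y_k$ increase to $u-1-\log u$, which lies in $[0,\infty]$ and vanishes only where $u=1$. By monotone convergence one of them has positive mean. For that $k$,

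$$E\log y_k<Eu-1\le0. \tag{1}$$

Fix this $k$, write $Y_i=y_k(X_i)$, and let

$$R_N=Y_1+Y_1Y_2+\dots+Y_1Y_2\cdots Y_N,\qquad A=\{R_N\to\infty\}.$$

The variable $\log R_N$ is integrable, as it lies between $\log Y_1$ and $\log N+\sum_{i\le N}|\log Y_i|$. Let $R_N'$ and $A'$ be formed in the same way from $Y_2,Y_3,\dots$. Then

$$R_N\le R_{N+1}=Y_1(1+R_N').$$

Hence $A=A'$ a.s., so $A$ is independent of $Y_1$, and $(1_A,R_N')$ has the same law as $(1_A,R_N)$. Taking logarithms in the last display and integrating over $A$ gives

$$E[1_A\log R_N]\le P(A)\,E\log y_k+E[1_A\log(1+R_N)],$$

that is,

$$-P(A)\,E\log y_k\le E[1_A\log(1+1/R_N)].$$

The integrand on the right is at most $\log(1+k)$ and decreases to zero. So (1) forces $P(A)=0$. The series therefore converges a.s., and its terms, which dominate the products in the statement, tend to zero. ∎

PROOF OF THEOREM 1. Apply the Lemma to

$$q=f(\cdot,\theta),\quad q_k=f(\cdot,\theta,1/k)\qquad(\theta\notin C),$$

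and also to

$$q=0,\quad q_k=h(\cdot,k).$$

Assumptions 5 and 3, respectively, say that $q_k\downarrow q$ a.s. Assumptions 2 and 4 give the integrability, since $\log^+(q_k/p)\le\log^+q_k+|\log p|$. We obtain an open ball $B_\theta$ about each $\theta\notin C$, and a set $V=\Omega\setminus N_s(\theta_0)$, on each of which $L_N\to0$ uniformly, a.s.

Choose countably many of the $B_\theta$ that cover $\Omega\setminus C$, and discard their null sets and that of $V$. If $S$ is closed and disjoint from $C$, then $S\setminus V$ is compact. So $S$ is covered by $V$ and finitely many of the chosen balls, and $L_N\to0$ uniformly on $S$. ∎

PROOF OF THEOREM 2. An open neighborhood of $\hat\theta_0$ is the image of an open set $G\supset C$. Off the null set of Theorem 1, $\sup_{\Omega\setminus G}L_N<c$ for all large $N$, and then $\bar\theta_N\in G$. ∎

By continuity, the convergence passes to every further quotient of $\hat\Omega$, such as the one that identifies all parameters having the same distribution.

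**3. Application to finite mixtures.** Let $J$ be the simplex of probability vectors of length $m$, and give $\Gamma=J\times\Omega^m$ the product topology. A point $\gamma=(\alpha_1,\dots,\alpha_m,\theta_1,\dots,\theta_m)$ of $\Gamma$ has density

$$g(x,\gamma)=\sum_{j=1}^m\alpha_jf(x,\theta_j).$$

The true density is now $p=g(\cdot,\gamma_0)$, with weights $\alpha_j^0$ and components $\theta_j^0$, and $L_N(\gamma)=\prod_{i\le N}g(X_i,\gamma)/p(X_i)$. Assumptions 2(a) and 5 refer to this $p$, as they do in the proof in [6]. That paper also requires $\int|\log f(x,\theta)|\,d\mu_\phi<\infty$ for all pairs $\theta,\phi$ (its Assumption 4′). The following special case of that requirement is enough.

ASSUMPTION 4″. $\int|\log f(x,\theta_l^0)|\,d\mu_{\theta_l^0}<\infty$ whenever $\alpha_l^0>0$.

Let $\Gamma'\subset\Gamma$ be a compact set containing $\gamma_0$. Let $C'$ consist of the points of $\Gamma'$ with the same distribution as $\gamma_0$, and let $\hat\Gamma'$ be the quotient that collapses $C'$ to a point $\hat\gamma_0$. The next result contains Theorem 5 of [6].

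THEOREM 3. *Under Assumptions 2(a), 4″ and 5, any estimates $\bar\gamma_N$ in the compact set $\Gamma'$ satisfying $L_N(\bar\gamma_N)\ge c>0$ for all $N$ converge a.s. to $\hat\gamma_0$ in $\hat\Gamma'$.*

PROOF. For $\gamma\in\Gamma'\setminus C'$ take

$$q=g(\cdot,\gamma),\qquad q_k=\sum_{j=1}^m(\alpha_j+1/k)\,f(\cdot,\theta_j,1/k).$$

For large $k$ the functions $q_k$ are measurable, and they decrease a.s. to $q$. Each dominates $g(\cdot,\gamma')$ for all $\gamma'$ in a neighborhood of $\gamma$. If $\alpha_l^0>0$, then $p\ge\alpha_l^0f(\cdot,\theta_l^0)$, whence

$$\log^+\frac{q_k}{p}\le\log\frac{2m}{\alpha_l^0}+\sum_{j=1}^m\log^+f(\cdot,\theta_j,1/k)+|\log f(\cdot,\theta_l^0)|.$$

For large $k$ the right side is $\mu_{\theta_l^0}$-integrable, by Assumptions 2(a) and 4″. Summing over $l$ with weights $\alpha_l^0$ gives $E\log^+(q_k/p)<\infty$.

By the Lemma, $L_N\to0$ uniformly on an open neighborhood of $\gamma$, a.s. Countably many such neighborhoods cover $\Gamma'\setminus C'$; discard their null sets. If $G\supset C'$ is open in $\Gamma'$, finitely many of them cover the compact set $\Gamma'\setminus G$. Hence $\bar\gamma_N\in G$ for all large $N$. ∎

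The clustering result, Theorem 6 of [6], follows at once. We read its identifiability hypothesis in the sense of Teicher [7]: a mixture of order $m$ determines the measure that puts mass $\alpha_j$ at $\theta_j$. Identifiability of the components alone would not suffice, since an equal mixture of the Bernoulli laws with means $1/4$ and $3/4$ is again a Bernoulli law. The separation condition (c) of [6] implies the distinctness assumed below.

THEOREM 4. *In addition to the hypotheses of Theorem 3, suppose that mixtures of order $m$ are identifiable. Suppose also that for some $\varepsilon>0$ and every $\gamma\in\Gamma'$, the nonzero weights are at least $\varepsilon$ and belong to distinct components. Then a.s. $\bar\gamma_N$ has the same number of nonzero weights as $\gamma_0$ for all large $N$.*

PROOF. Let $\nu(\gamma)$ be the number of nonzero weights. On $\Gamma'$ it equals the number of atoms of the mixing measure, so it is constant on $C'$. It is locally constant on $\Gamma'$, because no weight lies in $(0,\varepsilon)$. Thus $\{\gamma\in\Gamma':\nu(\gamma)=\nu(\gamma_0)\}$ is an open set containing $C'$, and Theorem 3 applies. ∎
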